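\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=25mm]{geometry}
\newcommand{\R}{\mathbf{R}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\head}[1]{\par\medskip\noindent\textbf{#1.}}
\newcommand{\eop}{\hfill$\Box$\par\medskip}

\begin{document}

\begin{center}
\textbf{\LARGE Nonlinear stability and bifurcation in the modified theta model: a critical tail for the distribution of currents}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}\textbf{Abstract}\end{center}
The Vlasov equation of the modified theta model describes inhibitory neurons with distributed tonic currents. We study its de-synchronous steady state when the density $G(I)$ of the currents is positive and smooth and decays with its derivatives. Analyticity is not assumed. For regular tails of the type $\exp(-kI^{1/3})$, $0\le k\le\infty$, we find an explicit constant $k_*$ such that, at all sufficiently strong couplings, the state is nonlinearly stable if $k<k_*$ and nonlinearly unstable if $k>k_*$. Stability is measured by the synaptic conductance. In particular, the return to stability at strong coupling stated by Kotani, Akao and Chiba fails for every Gaussian density. For power-law tails it holds in a stronger form: the state attracts all non-atomic initial states. For even log-concave $G$, under the condition on the synaptic decay time used by those authors, the stability changes exactly once, whatever the variance, and periodic solutions of the full Vlasov equation bifurcate at that point.

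\section{Introduction}

Networks of inhibitory interneurons are a standard explanation for the gamma rhythm of the cortex \cite{Bartos}. Whether such a network oscillates depends on the strength $\mu$ of the coupling and on how much the neurons differ from one another. Kotani, Akao and Chiba \cite{KAC} examined this question for the Vlasov equation of the modified theta model \cite{Kotani}, in which the tonic currents have a density $G(I)$. Their main result \cite[Theorem 6.3]{KAC} concerns the linearization at the de-synchronous steady state, for even unimodal $G$ with a meromorphic continuation. It states that generalized eigenvalues start in the left half plane, that a pair enters the right half plane if the variance is small and two inequalities on the parameters hold, and that none remains there when $\mu$ is large.

In this study we treat the nonlinear equation, for initial states that need not lie on the Ott--Antonsen manifold. Meromorphy is replaced by the smoothness and decay condition (A) of Sec.~2. Under this condition we prove the following (Theorem 6.4).

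For small $\mu$, the steady state attracts every non-atomic initial state. For large $\mu$, the outcome depends on the tail of $G$. If the limit $k=\lim_{I\to\infty}(-3I^{2/3}G'/G)$ exists, the steady state is asymptotically stable when $k<k_*$ and unstable when $k>k_*$, where $k_*$ is explicit. A Gaussian has $k=\infty$, so the last part of \cite[Theorem 6.3]{KAC} is false as stated. For power-law tails we prove global attraction at large $\mu$, which excludes sustained oscillations of any amplitude for non-atomic states. Finally, let $G$ be even and log-concave, and assume the inequality $1/\tau\le-c_2g_L$, whose strict form is used in \cite{KAC}. Then for any mean and variance there is exactly one change of stability, and periodic solutions bifurcate from it.

The nonlinear problem is difficult because the continuous spectrum fills the imaginary axis and because the steady state contains both firing and resting neurons. We move the current into the complex upper half plane, where the dynamics of a neuron is contracting. The firing rate then becomes a functional of the past conductance with fading memory.

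Sec.~2 fixes the model and the notions of stability. Sec.~3 derives a scalar equation with memory. Sec.~4 finds the critical tail for the eigen-equation, and Sec.~5 counts the crossings for log-concave densities. Sec.~6 contains the nonlinear theory and the main theorem. Related work and open questions are discussed in Sec.~7.

\section{The model and its steady state}

With $g=g_{syn}$, the Vlasov equation of \cite{KAC} reads
\begin{equation}
\begin{gathered}
\partial_tP+\partial_\theta(vP)=0,\qquad
\dot g=-\frac g\tau+\mu g_L\int_\R P(t,\pi,I)G(I)\,dI,\\
v=-g_L\cos\theta+c_1(1+\cos\theta)I+g\,\bigl(c_2(1+\cos\theta)-\sin\theta\bigr).
\end{gathered}\tag{2.1}
\end{equation}
Here $g_L,c_1,\tau>0>c_2$, and $\mu>0$ is proportional to the connection probability. The letter $C$ denotes positive constants that may change from line to line. Throughout the paper we assume:

\medskip\noindent
(A) $G$ is a positive smooth probability density, and there is $\alpha>3/2$ such that $|G^{(j)}(I)|\le C(1+|I|)^{-\alpha-j}$ for $0\le j\le15$.
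\medskip

\noindent Gaussian and Lorentzian densities satisfy (A). Put
\[
a=1/\tau,\qquad b=-c_2g_L,\qquad V=g_L\tan(\theta/2),\qquad J=2c_1g_LI-g_L^2,
\]
and let $\rho$ be the density of $J$. The characteristics of (2.1) are
\begin{equation}
\dot V=\tfrac12(V^2+J)-g(t)(V+b)\tag{2.2}
\end{equation}
on the circle $\R\cup\{\infty\}$. A spike is a passage through $\infty$, and every such passage is transversal.

An initial state is a number $g(0)\ge0$ together with a measurable family $P=(P_J)$ of probability measures on the circle. Given a function $g$, let $n(t,V,J)$ be the number of spikes in $(0,t]$ of the solution of (2.2) starting at $V$. For a weight $\chi$ put
\[
N_\chi(t)=\iint n(t,V,J)\,dP_J(V)\,\chi(J)\,dJ,\qquad N=N_\rho .
\]
Write $e_a(t)=e^{-at}$ for $t\ge0$, and $\E N(t)=\int_{(0,t]}e^{-a(t-t')}dN(t')=(N-a\,e_a*N)(t)$. A \emph{solution} consists of a locally bounded function $g\ge0$ satisfying
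\begin{equation}
g=g(0)e_a+\mu\,\E N,\tag{2.3}
\end{equation}
and of the images $P_J(t)$ of $P_J$ under the flow of (2.2). For smooth densities this is (2.1). For a signed measure $\xi$, let $\|\xi\|_{\rm arc}$ be the supremum of $|\xi(S)|$ over all arcs $S$.

\head{Lemma 2.1}
(i) If $g\ge0$, two spikes of a neuron are at least $\pi(1+|J|)^{-1/2}$ apart.\\
(ii) If $\xi$ has total mass zero, then $|\int n(t,\cdot,J)\,d\xi|\le\|\xi\|_{\rm arc}$.\\
(iii) Every initial state has a solution on $[0,\infty)$, and every solution satisfies $g(t)\le g(0)e^{-at}+C\mu$.

\head{Proof}
For (i), integrate $\dot V\le\frac12(V^2+1+|J|)$ from $V=0$ to $V=\infty$. The flow preserves the cyclic order, so $n(t,\cdot,J)$ is a constant plus the indicator of an arc. This gives (ii).

By (i) and $\alpha>3/2$, the increments of $N$ over unit intervals are bounded independently of $g$. This gives the bound in (iii). It also shows that the right hand side of (2.3) maps the convex set $\{0\le g\le g(0)+C\mu\}\subset L^1(e^{-t}dt)$ into a subset with uniformly bounded local variation, which is relatively compact. The map is continuous by dominated convergence, since $n(t,V,J)$ is continuous in $g$ unless $t$ is a spike time. Schauder's theorem gives a solution.\eop

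Our statements hold for every solution, so uniqueness is not needed. Put
\[
s(g)=g^2+2bg,\qquad \Psi(s)=\int_s^\infty\sqrt{J-s}\,\rho(J)\,dJ .
\]
Let $\HH$ be the upper half plane. For $w\in\HH$, let $\Ca(w)$ be the Cauchy law with center $\re w$ and half-width $\im w$. For real $w$, let $\Ca(w)=\delta_w$. The steady state of \cite{KAC} is given by
\begin{equation}
ag_0=\frac\mu{2\pi}\Psi(s_0),\qquad s_0=s(g_0),\qquad P^0_J=\Ca\bigl(g_0+i\sqrt{J-s_0+i0}\bigr).\tag{2.4}
\end{equation}
Neurons with $J>s_0$ fire, and those with $J<s_0$ sit at their stable equilibrium. Since $\Psi$ is positive and decreasing, $\mu\mapsto g_0$ is an increasing diffeomorphism of $(0,\infty)$. We write
\[
c=g_0+b,\qquad\gamma=c-a .
\]

Let $\operatorname{dist}(P,P^0)=\int W_1(P_J,P_J^0)\rho\,dJ$, where $W_1$ is the Wasserstein distance on the $\theta$-circle. We call the steady state
\begin{itemize}
\item \emph{stable} if $\sup_{t\ge0}|g(t)-g_0|\to0$ as $|g(0)-g_0|+\operatorname{dist}(P,P^0)\to0$, and \emph{unstable} otherwise;
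\item \emph{asymptotically stable} if it is stable and $g(t)\to g_0$ for all sufficiently close initial states such that $P_J$ has no atoms for a.e.\ $J>s_0$;
\item \emph{globally attracting} if $g(t)\to g_0$ and $P_J(t)\rho\,dJ\to P_J^0\rho\,dJ$ weakly whenever $P_J$ has no atoms for a.e.\ $J$.
\end{itemize}
Every initial state given by a density, however rough, has no atoms.

\section{Reduction to a scalar equation with memory}

Let $g$ be a real measurable function on $\R$ with $|g|\le M$, where $M\ge1$. Consider (2.2) with a complex current:
\begin{equation}
\dot w=\tfrac12(w^2+Z)-g(w+b),\qquad Z=J+i\epsilon\Lambda^2,\qquad\Lambda=(J^2+M^4)^{1/4}.\tag{3.1}
\end{equation}
Its solutions are $w=y_1/y_2$, where
\begin{equation}
\dot y_1=-\tfrac g2y_1+(\tfrac Z2-bg)y_2,\qquad\dot y_2=-\tfrac12y_1+\tfrac g2y_2 .\tag{3.2}
\end{equation}
Since $\frac d{dt}\im(y_1\bar y_2)=\frac12|y_2|^2\im Z$, a solution that starts in $\HH$ stays in $\HH$ when $\im Z\ge0$.

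\head{Lemma 3.1}
Let $0<\epsilon\le2$, and let $w$ be an $\HH$-valued solution on $[t_0-1,\infty)$. For $t\ge t'\ge t_0$,
\[
|w(t)|\le C\Lambda/\epsilon,\qquad
\Bigl|\exp\int_{t'}^t(w-g)\Bigr|\le C\epsilon^{-2}e^{-\epsilon^2\Lambda(t-t')/C},
\]
where $C$ depends only on $b$.

\head{Proof}
Divide $w,g,b$ by $\Lambda$ and $Z$ by $\Lambda^2$, and multiply time by $\Lambda$. Then $\im Z=\epsilon$ and the coefficients of (3.2) are bounded. Take a smooth bump $\varphi\ge0$ of integral one, supported in a fixed short interval ending at $t$, so that $|y(t)|\le2|\int\varphi y|$. Substituting $y_1=gy_2-2\dot y_2$ and integrating by parts gives $|y(t)|^2\le C\int_{t-1}^t|y_2|^2$. Therefore
\[
\frac{\im w}{1+|w|^2}=\frac{\im(y_1\bar y_2)}{|y|^2}\ge\frac\epsilon C,
\]
so that $\epsilon/C\le\im w\le|w|\le C/\epsilon$. The second bound follows from the identity $\re(w-g)=\frac d{dt}\log\im w-\epsilon/(2\im w)$.\eop

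The difference $\delta=w_1-w_2$ of two solutions with inputs $g_1,g_2$ satisfies
\[
\dot\delta=\tfrac12(w_1-g_1+w_2-g_2)\delta-(g_1-g_2)\bigl(\tfrac12(w_1+w_2)+b\bigr).
\]
By Lemma 3.1, two $\HH$-valued solutions with the same input approach each other exponentially. Letting the initial time tend to $-\infty$, we obtain for each $Z\in\HH$ a unique $\HH$-valued solution $w[g](t,Z)$ on the whole line (enlarge $M$ if $\epsilon>2$). It is holomorphic in $Z$, and for $\epsilon\le2$
\begin{equation}
\bigl|w[g_1]-w[g_2]\bigr|(t)\le C\epsilon^{-3}\Lambda\int_0^\infty e^{-\epsilon^2\Lambda\sigma/C}\,|g_1-g_2|(t-\sigma)\,d\sigma.\tag{3.3}
\end{equation}
For a constant input, $w[g_0]=g_0+i\sqrt{Z-s_0}$. In spectral terms $w[g]$ is a Weyl function of (3.2), and Lemma 3.3 below is a version of the classical relation between Weyl functions and rotation numbers \cite{JM}.

We return to real currents by an almost analytic extension, as in the Helffer--Sj\"ostrand formula \cite{Davies}. Fix a smooth $\zeta:\R\to[0,1]$ equal to $1$ on $(-\infty,\frac12]$ and to $0$ on $[1,\infty)$. For a smooth real $\chi$ satisfying the bounds in (A), put
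\[
\tilde\chi(J+iy)=\zeta(y/\Lambda^2)\sum_{j=0}^{14}\chi^{(j)}(J)\frac{(iy)^j}{j!},\qquad
dm_\chi=2i\,\bar\partial\tilde\chi\,dJ\,dy\quad\text{on }\HH .
\]
Under $\bar\partial$ the sum telescopes, and we find
\begin{equation}
|dm_\chi|\le C\epsilon^{14}\sum_{j\le15}\Lambda^{2j}|\chi^{(j)}(J)|\,1_{\{\epsilon\le1\}}\,dJ\,d\epsilon.\tag{3.4}
\end{equation}
Let $H$ be holomorphic on $\HH$ and continuous on $\overline\HH$. If $H$ is bounded or $\chi$ has compact support, Stokes' theorem gives
\begin{equation}
\int_\R H\chi\,dJ=\int_\HH H\,dm_\chi.\tag{3.5}
\end{equation}
Define
\[
\A_\chi[g](t)=\frac1{2\pi}\im\int_\HH w[g](t,Z)\,dm_\chi,\qquad
\|\chi\|_M=\sum_{j\le15}\int_\R\Lambda^{2j}|\chi^{(j)}|\,dJ .
\]
The first integral converges because $\alpha>3/2$. We write $\A=\A_\rho$ and $\|u\|_t=\sup_{t'<t}|u(t')|$. A hat denotes the Laplace transform.

\head{Proposition 3.2}
(i) For inputs bounded by $M$ we have $|\A_\chi[g_1]-\A_\chi[g_2]|\le K*|g_1-g_2|$, with a kernel $K\ge0$ on $(0,\infty)$ such that
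\[
\int K\,d\sigma\le C\|\chi\|_M,\qquad\int\sigma K\,d\sigma\le C\|\chi\|_M/M .
\]
Here $C$ depends only on $b$.\\
(ii) We have $\A[g_0+u]=\A[g_0]+L*u+R[u]$, where $L\in L^1(0,\infty)$ depends continuously on $g_0$. For $|u_1|,|u_2|\le1$, locally uniformly in $g_0$,
\[
\bigl|R[u_1]-R[u_2]\bigr|(t)\le C\bigl(\|u_1\|_t+\|u_2\|_t\bigr)\|u_1-u_2\|_t .
\]
(iii) The function $D(\lambda)=\lambda+a-\mu\hat L(\lambda)$ is continuous on $\re\lambda\ge0$. For $\re\lambda>0$,
\begin{equation}
D(\lambda)=\lambda+a+\frac\mu{2\pi}(\lambda+c)\int_0^\infty\frac{\sqrt x\,\rho(s_0+x)}{\lambda^2+x}\,dx.\tag{3.6}
\end{equation}

\head{Proof}
Part (i) follows by integrating (3.3) against (3.4). For (ii), put $\omega=\sqrt{Z-s_0}$ and $\delta=w[g_0+u]-w[g_0]$. Then
\[
\delta(t)=\int_0^\infty e^{i\omega\sigma}\bigl(-(i\omega+c)u+\tfrac12\delta^2-u\delta\bigr)(t-\sigma)\,d\sigma .
\]
The linear term gives $L(\sigma)=-\frac1{2\pi}\im\int(i\omega+c)e^{i\omega\sigma}dm_\rho$, which is dominated by $CK$. By (3.3), the map $u\mapsto\delta$ has Lipschitz constant $C\epsilon^{-5}$ for $\|\cdot\|_t$. By Lemma 3.1, $\int|e^{i\omega\sigma}|d\sigma\le C\epsilon^{-4}$. The quadratic terms therefore satisfy the stated bound with constant $C\epsilon^{-14}$, which is integrable by (3.4). For (iii), take $\lambda>0$, apply (3.5) to $H=(i\omega+c)/(\lambda-i\omega)$, and continue analytically in $\lambda$.\eop

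After the substitution $x=\omega^2$, the equation $D(\lambda)=0$ is the eigen-equation (5.4) of \cite{KAC}. We next show that $\A$ is the firing rate.

\head{Lemma 3.3}
Let $g\ge0$, and let $w(t,Z)$ solve (3.1) for $t\ge0$ with a holomorphic initial value $w(0,\cdot):\HH\to\HH$. For the initial state $P_J=\Ca(w(0,J+i0))$,
\[
dN_\chi=\frac1{2\pi}\Bigl(\im\int_\HH w(t,Z)\,dm_\chi\Bigr)dt\qquad(t>1).
\]
If $w=w[g]$, then $dN_\chi=\A_\chi[g]\,dt$ for all $t>0$.

\head{Proof}
By Fatou's theorem, $w(0,J+i0)$ exists and is finite for a.e.\ $J$. Since $\dot y_2/y_2=(g-w)/2$,
\[
\frac12\int_0^t\im w\,dt'=\bigl[\arg(w+i)-\arg(y_1+iy_2)\bigr]_0^t .
\]
Here $\arg(w+i)\in(0,\pi)$. The second argument has bounded derivative, because $|y_1+iy_2|\ge|y|$. Hence the right hand side is bounded for bounded $t$ and $Z$. It is continuous in $(Z,w(0))\in\overline\HH\times\overline\HH$ wherever $w(t)\ne\infty$.

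For real $Z$ it equals $\pi\int n\,d\Ca(w(0))$. Indeed, if $w(0)\in\HH$, the real M\"obius flow carries $\Ca(w(0))$ to $\Ca(w(t))$, whose flux through $\infty$ is $\im w/2\pi$. If $w(0)$ is real, the right hand side is constant between spikes and jumps by $\pi$ at each spike.

For compactly supported $\chi$, apply (3.5) to $w(t,Z+i\delta)$, integrate over $t_1<t<t_2$, and let $\delta\to0$. Dominated convergence gives the claimed formula for $N_\chi(t_2)-N_\chi(t_1)$ for a.e.\ $t_1,t_2$, and right continuity gives it for all $t_1,t_2$. For general $\chi$, use $\chi(J)\zeta(|J|/\ell)$ and let $\ell\to\infty$, with the help of Lemma 2.1 (i) and (3.4).\eop

\head{Lemma 3.4}
Let $g\ge0$ be bounded.\\
(i) Let $(\xi_J)$ be a measurable family of non-atomic signed measures of total mass zero, with total variation integrable in $J$. Then $\Delta(t)=\iint n\,d\xi_J\,dJ$ satisfies $\E\Delta(t)\to0$ as $t\to\infty$.\\
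(ii) If a.e.\ $P_J$ is non-atomic and $g(t)\to g_0$, then $P_J(t)\rho\,dJ\to P_J^0\rho\,dJ$ weakly.

\head{Proof}
(i) By Lemma 2.1 (ii), $\sup_t|\E\Delta|\le2\int\|\xi_J\|_{\rm arc}dJ$. It is therefore enough to treat a set of families whose span is dense for this norm. A non-atomic measure has a continuous distribution function, so its Poisson means on the $\theta$-circle converge to it in $\|\cdot\|_{\rm arc}$. Poisson kernels in $\theta$ are Cauchy laws in $V$. Taking Riemann sums, and approximating in $J$ by simple and then by smooth functions, we reduce to
\[
\xi_J=\chi(J)\bigl(\Ca(w_1)-\Ca(w_2)\bigr),\qquad\chi\in C_c^\infty(\R),\quad w_1,w_2\in\HH .
\]
For these, Lemma 3.3 gives $\dot\Delta=\frac1{2\pi}\im\int(w_1(t,Z)-w_2(t,Z))\,dm_\chi$. This tends to zero by Lemma 3.1 and dominated convergence.

(ii) Test against $\varphi(J)e^{ij\theta}$ with $\varphi\in C_c^\infty$ and $j\ge1$. The flow preserves $\|\cdot\|_{\rm arc}$, and this norm controls such integrals. We may therefore approximate $\rho\,(P_J-\Ca(i))$ as in (i). The function $e^{ij\theta}=((g_L+iV)/(g_L-iV))^j$ is bounded and holomorphic for $V\in\HH$, so its mean under $\Ca(w)$ is its value at $w$. The claim follows from (3.5), since for $Z\in\HH$ every $\HH$-valued solution of (3.1) tends to $w[g_0]$.\eop

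\section{Stability analysis 1 (the critical tail)}

We call $\mu$ \emph{spectrally stable} if $D$ has no zero with $\re\lambda\ge0$, and \emph{spectrally unstable} if $D$ has a zero with $\re\lambda>0$. Small $\mu$ is spectrally stable, because then $\mu\|L\|_{L^1}<a$.

The map $z=-\lambda^2$ sends the fourth quadrant onto $\HH$, and $\lambda=-i\sqrt x$ to $z=x+i0$. Put $F(z)=D(\lambda)/(\lambda+c)$. By (2.4) and (3.6),
\begin{equation}
F(z)=\frac{\lambda+a}{\lambda+c}+ag_0\Phi(z),\qquad
\Phi(z)=\int_0^\infty\frac{f(x)\,dx}{x-z},\qquad
f(x)=\frac{\sqrt x\,\rho(s_0+x)}{\Psi(s_0)},\tag{4.1}
\end{equation}
where $f$ is a probability density. Now use $c^2=s_0+b^2$ and
\[
\frac1{\lambda+c}=\frac1\pi\int_0^\infty\frac{\sqrt x\,dx}{(x+c^2)(x+\lambda^2)} .
\]
With $h(J)=(J+b^2)\rho(J)$, we obtain
\begin{equation}
F(z)=1+\frac1\pi\int_0^\infty\frac{q(x)\,dx}{x-z},\qquad
q(x)=\frac{\sqrt x}{x+c^2}\Bigl(\frac\mu2h(s_0+x)-\gamma\Bigr).\tag{4.2}
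\end{equation}
For $x>0$, the symbols $F(x)$ and $\Phi(x)$ denote limits from $\HH$. Thus
\begin{equation}
\re F(x)=\frac{ac+x}{x+c^2}+ag_0\re\Phi(x),\qquad\im F(x)=q(x).\tag{4.3}
\end{equation}
We have $F>0$ on $(-\infty,0]$ and $F\to1$ at infinity. If $F$ has no real zero, the number $\mathsf n(\mu)$ of its zeros in $\HH$ is therefore the winding number of $F(x)$, $0\le x\le\infty$, about the origin. This is the method of Penrose \cite{Penrose}.

We say that $h$ is \emph{strictly unimodal} if on $(0,\infty)$ it first increases strictly and then decreases strictly. The increasing part may be absent.

\head{Lemma 4.1}
Let $h$ be strictly unimodal. If $F$ has no real zero, then $\mathsf n(\mu)\le1$. If $F$ has a real zero, it has no other zero in $\overline\HH$.

\head{Proof}
The function $q$ has at most two zeros in $(0,\infty)$, and if there are two, it changes sign at both. Hence $\arg F$ changes by at most $3\pi$, which proves the first claim.

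Let $F(x_1)=0$, so that $q(x_1)=0$. A second real zero $x_2$ would give $\int\frac{q\,dx}{(x-x_1)(x-x_2)}=0$ by (4.2), although the integrand has one sign. A zero $z\in\HH$ would give, by partial fractions, $\int\frac{q(x)\ell(x)\,dx}{(x-x_1)|x-z|^2}=0$ for every affine function $\ell$. This is impossible, because $q(x)/(x-x_1)$ changes sign at most once.\eop

Let $\operatorname{Daw}(x)=e^{-x^2}\int_0^xe^{t^2}dt$ be Dawson's integral. On $(0,\infty)$ its derivative vanishes only at the maximum point $x_*=0.92413\ldots$ Define
\begin{equation}
k_*=3\Bigl(\frac{c_1g_L\tau^2e^{2x_*^2}}{2\pi}\Bigr)^{1/3}\approx2.873\,(c_1g_L\tau^2)^{1/3}.\tag{4.4}
\end{equation}

\head{Proposition 4.2}
Suppose that the limit
\begin{equation}
k=\lim_{I\to+\infty}\bigl(-3I^{2/3}G'(I)/G(I)\bigr)\in[0,\infty]\tag{4.5}
\end{equation}
exists. Then all sufficiently large $\mu$ are spectrally stable if $k<k_*$, and spectrally unstable if $k>k_*$. If $k=\infty$, then $D$ has zeros $(g_0^2/\tau)^{1/3}(e^{\pm i\pi/3}+o(1))$ as $\mu\to\infty$.

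\head{Proof}
We have $-J^{2/3}\rho'/\rho\to\kappa:=\frac k3(2c_1g_L)^{-1/3}$. As $\mu\to\infty$, we have $s_0\sim g_0^2$ and $c\sim\gamma\sim g_0$. Put $r_s(y)=\rho(s+s^{2/3}y)/\rho(s)$ for $y\ge0$. Then
\[
\Psi(s)=s\rho(s)\int_0^\infty\sqrt y\,r_s(y)\,dy,\qquad
\frac{\mu h(J)}{2\gamma}=\frac{\pi ag_0}\gamma\,\frac{h(J)}{\Psi(s_0)} .
\]
In the variable $y=s_0^{-2/3}x$, the law $f\,dx$ has density proportional to $\sqrt y\,r_{s_0}(y)$. If $0<\kappa'<\kappa$, then for large $s$
\begin{equation}
-(\log r_s)'(y)\ge\kappa'(1+y)^{-2/3}\qquad(y\ge0).\tag{4.6}
\end{equation}

\emph{Case $\kappa=0$.} Here $r_s\to1$ pointwise, so $h(J)/\Psi(J)\to0$ by Fatou's lemma. Since $\Psi(s_0)\ge\Psi(J)$ for $J\ge s_0$, we get $q<0$ on $(0,\infty)$ for large $\mu$. The winding number is zero.

\emph{Case $0<\kappa<\infty$.} Here $r_s\to e^{-\kappa y}$ in $C^1$ on compact sets, and (4.6) provides an integrable majorant for $\sqrt y\,r_s$. Hence, locally uniformly in $y$,
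\[
\frac{\mu h(s_0+s_0^{2/3}y)}{2\gamma}\to\Gamma e^{-\kappa y},\qquad\Gamma=2\sqrt\pi\,a\kappa^{3/2}.
\]
Moreover $h$ is strictly decreasing for large $J$. So $q$ has at most one zero $x_1>0$, at which it passes from positive to negative values. This zero exists for large $\mu$ if $\Gamma>1$. Along the values of $\mu$ for which it exists, $\kappa s_0^{-2/3}x_1\to\log_+\Gamma$.

The rescaled densities converge in $L^1$ and locally in the H\"older norm $C^{1/2}$. Their Hilbert transforms thus converge locally uniformly on $[0,\infty)$:
\[
s_0^{2/3}\re\Phi(s_0^{2/3}y)\to\frac{2\kappa^{3/2}}{\sqrt\pi}\ {\rm p.v.}\!\int_0^\infty\frac{\sqrt t\,e^{-\kappa t}}{t-y}\,dt=2\kappa\operatorname{Daw}'(\sqrt{\kappa y}).
\]
At $x_1$, the first term of $\re F$ in (4.3) is $O(g_0^{-2/3})$. Therefore
\[
g_0^{1/3}F(x_1)\to2a\kappa\operatorname{Daw}'\bigl(\sqrt{\log_+\Gamma}\bigr).
\]
If $\Gamma<e^{x_*^2}$, the curve $F(x)$ avoids $(-\infty,0]$, and $\mathsf n=0$. If $\Gamma>e^{x_*^2}$, it crosses the negative axis exactly once, and $\mathsf n=1$. The equation $\Gamma=e^{x_*^2}$ is equivalent to $k=k_*$.

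\emph{Case $\kappa=\infty$.} By (4.6), the rescaled law is eventually stochastically smaller than the law with density proportional to $\sqrt y\exp(-3\kappa'(1+y)^{1/3})$. As $\kappa'$ is arbitrary, it converges weakly to $\delta_0$. Hence $s_0^{-1/3}D(s_0^{1/3}\lambda)\to\lambda+a\lambda^{-2}$ locally uniformly in $\re\lambda>0$. The limit vanishes at $a^{1/3}e^{\pm i\pi/3}$, and Hurwitz's theorem applies.\eop

\section{Log-concave distributions}

In this section $G$ is log-concave and even about its mean. We show that zeros of $D$ can cross the imaginary axis in only one direction. Symbols introduced here are local to the section.

Formula (4.1) is unchanged if $a,b,g_0,\lambda$ are multiplied by a positive number and $x,J$ by its square. We may therefore work at $x=1$. Write
\[
r(y)=\frac{\rho(s_0+y)}{\rho(s_0+1)}=e^{-\phi(y)},\qquad\vartheta=\phi'(1),\qquad
Q(y)=\frac{\phi'(y)-\vartheta}{y-1}\ge0 .
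\]
Let $\langle\cdot\rangle$ be the mean with respect to $f$. Since $\int f'=0$, we have $\langle\phi'\rangle=\langle1/(2y)\rangle$. Put
\[
p=\langle\phi'\rangle,\quad d=\vartheta-p,\quad X=\langle Q\rangle,\quad Y=\langle yQ\rangle,\quad B=X+p,\quad\Phi(1)=-u+iv .
\]
From $X-Y=d$ we get
\begin{equation}
B=Y+\vartheta,\qquad pY=\vartheta X-dB.\tag{5.1}
\end{equation}

\head{Lemma 5.1}
Suppose $u>0$, and put $U=\pi u/v$ and $\beta=(\vartheta-\frac12)_+$.\\
(i) $\vartheta\ge0$ and $p\ge\frac14$.\\
(ii) $u\le\beta+\frac34B$. If $\vartheta\le1$, then also $u\le BUe^{3\beta-U}$.\\
(iii) If $d>0$, then $u+2v>1$.

\head{Proof}
Let $f_1=\sqrt y\,r$ and $m=\int_0^\infty f_1=\pi/v$. Then
\begin{equation}
0<U=mu=\int_0^1\frac{f_1(1-t)-f_1(1+t)}t\,dt-\int_1^\infty\frac{f_1(1+t)}t\,dt.\tag{5.2}
\end{equation}

(i) If the center of symmetry of $r$ were at least $1$, the first integrand would be negative. So the center is less than $1$. It follows that $\vartheta\ge0$, that $r$ is nonincreasing on $[1,\infty)$, and that $r(1-t)\ge r(1+t)$ for $t\ge0$. If $\phi(2)\le\frac12$, convexity would give $f_1(1+t)/f_1(1-t)\ge e^{-t}\sqrt{(1+t)/(1-t)}\ge1$, again contradicting (5.2). So $\phi(2)>\frac12$, and $\phi'>\frac12$ on $[2,\infty)$. Therefore
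\[
m(4p-1)=\int_0^\infty\frac{2-y}{\sqrt y}\,r\,dy\ge r(2)\Bigl(\frac{8\sqrt2}3-\frac1{\sqrt2}\int_0^\infty te^{-t/2}dt\Bigr)>0 .
\]

(ii) The function $S(t)=f_1(1+t)e^{(\vartheta-1/2)t}$ satisfies $-S'/S=t\,(Q(y)+1/(2y))$ with $y=1+t$. It rises from $0$ to $1$ on $(-1,0)$ and falls to $0$ on $(0,\infty)$. Thus $|S'|$ is a probability density on each of these intervals, and
\[
mB=\int_{-1}^\infty e^{(1/2-\vartheta)t}\,\frac{|S'(t)|}{|t|}\,dt=B_-+B_+,
\]
where $B_-$ and $B_+$ are the integrals over $t<0$ and $t>0$.

Let $\vartheta\le\frac12$. Then $f_1(1-t)\le1$ and $f_1(1+t)\ge S(t)$. By (5.2) and Jensen's inequality,
\[
U\le\int_0^\infty\frac{1_{\{t<1\}}-S}t\,dt=\int_0^\infty|S'|\log\frac1t\,dt\le\log B_+ .
\]
Let $\vartheta>\frac12$. Then $B_-\ge\max(1,e\beta)$. Split the first numerator in (5.2) as
\[
\bigl(f_1(1-t)-1\bigr)+(1-e^{-\beta t})+e^{-\beta t}(1-S(t)).
\]
Since $f_1-1\le f_1\log f_1$, the first term is at most $\beta tf_1(1-t)$. The second is at most $\beta t$. The third contributes at most
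\[
\int_0^1|S'|e^{-\beta t}\log\frac1t\,dt\le\int_0^\infty|S'|\log\Bigl(1+\frac{e^{-\beta t}}t\Bigr)dt\le\log(1+B_+).
\]
In both cases we have shown that
\[
U\le\beta\int_0^1f_1\,dy+\beta+\log(mB).
\]
Each of the last two terms is at most $mB/e$, and $2/e<\frac34$. This proves the first bound. If $\vartheta\le1$, then $\int_0^1f_1\le e^{1/2}<2$, so $U\le3\beta+\log(mB)$. This is the second bound.

(iii) Now $\vartheta>p\ge\frac14$. Hence $r(1+t)\le e^{-t/4}$ for $t\ge0$, and $r(1+t)\le e^{-t/2}$ for $t\ge1$. Use also $r(1-t)\ge r(1+t)$ and $(1+t)^{3/2}-(1-t)^{3/2}\le3t$ to get
\[
m-U={\rm p.v.}\!\int_0^\infty\frac{y^{3/2}r}{y-1}\,dy\le3\int_0^1e^{-t/4}dt+\int_1^\infty\bigl(\sqrt{1+t}+\sqrt{2/t}\bigr)e^{-t/2}dt .
\]
By Jensen's inequality for the term $\sqrt{1+t}$, this is at most
\[
12(1-e^{-1/4})+4e^{-1/2}+2\sqrt\pi\operatorname{erfc}(1/\sqrt2)<2.66+2.43+1.13<2\pi .
\]
Divide by $m$.\eop

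\head{Proposition 5.2}
Let $G$ be log-concave and even about its mean, and let $a\le b$. Then $D(i\omega)=0$ has exactly one solution $(\omega_c,\mu_c)$ with $\omega>0$ and $\mu>0$. This zero is simple and crosses the axis transversally. All $\mu<\mu_c$ are spectrally stable. For all $\mu>\mu_c$, $D$ has exactly one pair of zeros in $\re\lambda>0$.

\head{Proof}
We use $c$ as the parameter in place of $\mu$. Put $A=ag_0$, $E=x+c^2$ and $\nu=\gamma/g_0-1$. The assumption $a\le b$ gives $\nu\ge0$ and $\gamma>0$. With $\Phi(x)=-u+iv$, set
\[
\Xi=\frac uv-\frac{ac+x}{\gamma\sqrt x},\qquad\Theta=\log\frac{AEv}{\gamma\sqrt x}.
\]
Then $\im F=\gamma\sqrt x\,(e^\Theta-1)/E$ and $\re F=(ac+x)(1-e^\Theta)/E-Av\,\Xi$. Hence, at a zero of $F$, the Jacobian of $(x,c)\mapsto(\re F,\im F)$ is a negative multiple of
\[
\mathcal J=\gamma^2(\Xi_x\Theta_c-\Xi_c\Theta_x).
\]
We claim that $\mathcal J>0$ at every zero.

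Scale the zero to $x=1$. Then
\begin{equation}
AEu=1+ac,\qquad AEv=\gamma,\qquad A(u+cv)=1.\tag{5.3}
\end{equation}
In particular $u>0$, so Lemma 5.1 applies. From $f'=(1/(2y)-\phi')f$ and $\partial_cf=2c(p-\phi')f$ we obtain $\Phi_x=(\frac12-\vartheta)\Phi-B$ and $\Phi_c=-2c(d\,\Phi+X)$. Consequently
\begin{align*}
\gamma\Xi_x&=AEB+\tfrac12(ac-1),&\gamma^2\Xi_c&=2c\gamma AEX+1+a^2,\\
\Theta_x&=1/E-\vartheta,&\gamma\Theta_c&=\nu+2c\gamma(1/E-d).
\end{align*}
Using (5.1) and the identity $E(1-a\gamma)=1+a^2+c\gamma(1-ac)$, we find
\begin{equation}
\begin{gathered}
\mathcal J=\nu\bigl(AEB+\tfrac12(ac-1)\bigr)+2c\gamma Ap\,(1+EY)+T,\\
T=(1+a^2)p+(Ed-1)(1-a\gamma).
\end{gathered}\tag{5.4}
\end{equation}

\emph{Case $a\gamma\ge1$.} Here $ac>1$ and $c=a+\gamma\ge2$. If $Ed\le1$, no term in (5.4) is negative, and $\mathcal J>0$. If $Ed>1$, Lemma 5.1 (iii) and (5.3) give $A<1$. Since $B\ge\vartheta>d$, we have $\nu AEB=(a\gamma-A)EB\ge(a\gamma-1)Ed$. This absorbs the only negative term.

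\emph{Case $a\gamma<1$.} Lemma 5.1 (ii) and $\beta\le B$ give $u\le2B$. Since $AE\ge1/u$, the first term of $\mathcal J$ is nonnegative. Put $d_-=\max(-d,0)$. We have
\[
T\ge-(1-\vartheta)_+-c\gamma d_- .
\]
For $d\ge0$ this follows from $Ed\ge d$ and $0<1-a\gamma<1$. For $d<0$ it follows from $T=(1+a^2)\vartheta+c\gamma(1-ac)d-1+a\gamma$. Also $d_-\le pY/B$ by (5.1). Hence
\[
\mathcal J\ge c\gamma p\Bigl(2A+\frac{2Y}u-\frac YB\Bigr)-(1-\vartheta)_+ .
\]
This is positive if $\vartheta\ge1$.

Let $\vartheta<1$. Then $\beta\le B/2$, so $u\le\frac54B$. Put $\xi=u/v=U/\pi$. By (5.3), $c\ge\gamma\ge1/\xi$ and $c\gamma A\ge1/(u(1+\xi^2))$. Moreover $(1-\vartheta)e^{3\beta}\le1$ and $B\le1+Y$. Lemma 5.1 (i) and (ii) now give
\[
4u\mathcal J\ge\frac2{1+U^2/\pi^2}+\frac{3\pi^2}{4U^2}\,Y-4(1+Y)Ue^{-U}.
\]
The coefficient of $Y$ is positive, because $U^3e^{-U}\le27e^{-3}<3\pi^2/16$. The remaining part is positive, because the Taylor series gives
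\[
e^U-2U-\frac{2U^3}{\pi^2}\ge\Bigl(1-\frac U2\Bigr)^2+\frac{U^2}{24}\,(6-U+U^2)>0 .
\]
This proves the claim.

Take $\mu_1$ small and $\mu_2$ large. Then $\mathsf n(\mu_1)=0$. A positive log-concave density has $k=\infty$, and $h$ is strictly log-concave on $(0,\infty)$. So Proposition 4.2 and Lemma 4.1 give $\mathsf n(\mu_2)=1$. The Brouwer degree of $(x,\mu)\mapsto F$ on $(0,\infty)\times(\mu_1,\mu_2)$ is, up to sign, the difference of these winding numbers. All zeros contribute to the degree with the same sign, so there is exactly one. The nonzero Jacobian gives simplicity and transversality. Finally, $\mathsf n$ is constant on each side of $\mu_c$.\eop

\section{Stability analysis 2 (nonlinear theory)}

\head{Proposition 6.1}
The steady state is asymptotically stable if $\mu$ is spectrally stable, and unstable if $\mu$ is spectrally unstable.

\head{Proof}
Put $u=g-g_0$ for $t\ge0$ and $u=0$ for $t<0$. Let $N^0$ be the spike count of the initial family $P^0$ under the same input $g$. By Lemma 3.3, $dN^0=\A[g_0+u]\,dt$ and $\mu\A[g_0]=ag_0$. So (2.3) becomes
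\begin{equation}
u=\mu\,e_a*(L*u+R[u])+H,\qquad H=u(0)e_a+\mu\,\E(N-N^0).\tag{6.1}
\end{equation}

\emph{Stability.} We use the Paley--Wiener theorem \cite[Ch.~2, Theorem 4.1]{GLS}: if $\ell\in L^1(0,\infty)$ and $\hat\ell\ne1$ on $\re\lambda\ge0$, then there is $\ell_1\in L^1(0,\infty)$ such that $u=\ell*u+H$ implies $u=H+\ell_1*H$. It applies to $\ell=\mu e_a*L$, since $1-\hat\ell=D/(\lambda+a)$.

Resting neurons near the firing threshold require a second norm. For $T\ge1$ put $[u]_t=\sup_{t'\le t}T^{-1}\int_{t'-T}^{t'}|u|$. Convolution with an $L^1$ kernel is bounded in both norms. As long as $\|u\|_t\le1$, we thus have
\begin{equation}
\|u\|_t\le C(\|H\|_t+\|u\|_t^2),\qquad[u]_t\le C([H]_t+\|u\|_t^2),\tag{6.2}
\end{equation}
with $C$ independent of $T$. Let
\[
\varepsilon=|u(0)|+\int_{J>s_0}\|P_J-P^0_J\|_{\rm arc}\,\rho\,dJ+\int_{J<s_0}\bigl(1-P_J((-\infty,g_0))\bigr)\rho\,dJ .
\]
Weak convergence to a non-atomic measure is uniform on arcs, and for $J<s_0$ the atom of $P_J^0$ lies in $(-\infty,g_0)$. Hence $\varepsilon\to0$ as $|u(0)|+\operatorname{dist}(P,P^0)\to0$. By Lemma 2.1 (ii), the neurons with $J>s_0$ contribute at most $C\varepsilon$ to $|H|$.

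For $J\le s_0$, the variable $W=V-g_0$ satisfies
\[
\dot W=\tfrac12(W^2+J-s_0)-u\,(W+c).
\]
Suppose $\|u\|_t\le\delta_T$ and $[u]_t\le\bar\delta$, where $0<\bar\delta\le\delta_T$ and $\delta_T$ is small in terms of $T$. Two facts then hold up to time $t$.

(a) Spikes of such a neuron are at least $T$ apart. Indeed, crossing $[-1,1]$ takes at least the time $\int_{-1}^1(W^2/2+(c+1)\delta_T)^{-1}dW$.

(b) Put $\kappa=(3(c+1)\bar\delta)^{1/2}$. A neuron with $J\le s_0-\kappa^2$ does not fire after a time at which $W\le0$. Indeed, $\dot W\le-\frac38\kappa^2+(c+1)|u|$ while $0\le W\le\kappa/2$. During a stay of length $t_1$ in this range, $W$ gains at most
\[
-\tfrac38\kappa^2t_1+\tfrac13\kappa^2(t_1+T)\le\tfrac13\kappa^2T<\kappa/2 .
\]

By (b), the neurons with $J\le s_0$ that fire have mass at most $\varepsilon+C[u]_t$, both for $P$ and for $P^0$. By (a), a unit mass of them contributes at most $C$ to $\|H\|_t$ and at most $C/T$ to $[H]_t$. So (6.2) gives
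\begin{equation}
\|u\|_t\le C\bigl(\varepsilon+[u]_t+\|u\|_t^2\bigr),\qquad
[u]_t\le C\bigl(\varepsilon+T^{-1}[u]_t+\|u\|_t^2\bigr).\tag{6.3}
\end{equation}
Fix $T\ge2C$. Then $\|u\|_t\le C(\varepsilon+\|u\|_t^2)$. The same bound holds for $|u(t)|$, because spikes up to time $t$ depend only on the input before $t$. Since $u$ is right continuous, a continuation argument gives $\sup|u|\le C\varepsilon$ for small $\varepsilon$.

\emph{Convergence.} Let $\delta_1$ and $\delta_2$ be the upper limits, as $t\to\infty$, of $|u(t)|$ and of $T^{-1}\int_{t-T}^t|u|$. By Lemma 3.4 (i), the contribution of $J>s_0$ to $H$ tends to zero. Apply (b) at late times with any small $\bar\delta>\delta_2$. Neurons with $J\le s_0-\kappa^2$ then fire finitely often, so their contribution also tends to zero. By Proposition 3.2, replacing $u$ by $0$ on a bounded interval changes $R[u](t)$ by $o(1)$, and hence $\limsup|R[u]|\le C\delta_1^2$. Therefore (6.3) holds for $\delta_1,\delta_2$ with $\varepsilon=0$. This gives $\delta_1\le C\delta_1^2$, so $\delta_1=0$.

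\emph{Instability.} We use the usual bootstrap argument (see \cite{GS}). Start from $P=P^0$ and $u(0)=\varepsilon>0$. Then $N=N^0$, and (6.1) gives $u=\varepsilon r+\mu\,r*R[u]$, where $\hat r=1/D$. Let $\sigma>0$ be the largest real part of a zero of $D$. Since $1/D-1/(\lambda+a)=O(|\lambda|^{-2})$, we may move the inversion contour slightly to the left of $\re\lambda=\sigma$. We obtain $r(t)=t^je^{\sigma t}(\varpi(t)+o(1))$, with an integer $j\ge0$ and a nonzero trigonometric sum $\varpi$. With $\varrho(t)=(1+t)^je^{\sigma t}$, almost periodicity of $\varpi$ gives
\[
|r|\le C\varrho,\qquad\|r\|_t\ge\varrho(t)/C\quad(t>0).
\]
Also $\varrho*\varrho^2\le C\varrho^2$. By continuation, $|u-\varepsilon r|\le C\varepsilon^2\varrho^2$ as long as $\varepsilon\varrho\le\delta$, for a small fixed $\delta$. At the time when $\varepsilon\varrho=\delta$, we get $\|u\|_t\ge\delta/C-C\delta^2>0$. This bound does not depend on $\varepsilon$.\eop

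\head{Proposition 6.2}
Let $h$ be strictly unimodal, let $\mu_1$ be spectrally stable, and let $\mu_2$ be spectrally unstable. For every small $\varepsilon>0$ there are $\mu_\varepsilon$ between $\mu_1$ and $\mu_2$, a frequency $\omega_\varepsilon>0$, and a solution $(P,g)$ at $\mu=\mu_\varepsilon$ of period $2\pi/\omega_\varepsilon$ with
\begin{equation}
g(t)=g_0(\mu_\varepsilon)+\varepsilon\cos\omega_\varepsilon t+O(\varepsilon^2).\tag{6.4}
\end{equation}
As $\varepsilon\to0$, the pair $(\omega_\varepsilon,\mu_\varepsilon)$ approaches the set where $D(i\omega)=0$.

\head{Proof}
Let $\mathcal Z$ be the compact set of zeros of $(\omega,\mu)\mapsto D(i\omega)/(i\omega+a)$ with $\omega>0$ and $\mu$ between $\mu_1$ and $\mu_2$. By Lemma 4.1 it does not meet the two end values of $\mu$. The degree of this map is $\pm(\mathsf n(\mu_2)-\mathsf n(\mu_1))\ne0$. Again by Lemma 4.1, $\mathcal Z$ has a compact neighborhood $\mathcal O$ on which $D(ij\omega)\ne0$ for all integers $j\ne\pm1$.

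We solve $u-\mu e_a*L*u=\mu e_a*R[u]$ on the whole line in the form $u(t)=\varepsilon\cos\omega t+u_1(\omega t)$. Here $u_1$ belongs to the space of continuous $2\pi$-periodic functions with no first harmonic. The linear part is the identity minus a compact operator. It is norm continuous in $(\omega,\mu)$ and has Fourier multipliers $D(ij\omega)/(ij\omega+a)$. It is therefore invertible on this space, uniformly on $\mathcal O$.

By Proposition 3.2 (ii) and the contraction principle, the equation without its first harmonic has a solution $u_1=O(\varepsilon^2)$. This solution is continuous in $(\omega,\mu)$ by Proposition 3.2 (i). The first harmonic gives the remaining equation
\[
D(i\omega)/(i\omega+a)=O(\varepsilon),
\]
whose right hand side is continuous on $\mathcal O$. Since the degree is nonzero, there is a solution, and it approaches $\mathcal Z$ as $\varepsilon\to0$.

Thus $g=g_0+u>0$ is periodic and satisfies $\dot g=-ag+\mu\A[g]$. By Lemma 3.3, it forms a solution together with $P_J=\Ca(w[g](0,J+i0))$. By uniqueness, $w[g]$ is periodic. Hence $w[g](0,J+i0)$ is fixed by the period map of (2.2), which is a M\"obius transformation. So $P_J(t)$ is periodic.\eop

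\head{Proposition 6.3}
The steady state is globally attracting for all sufficiently small $\mu$. If $G(I)\ge I^{-\alpha}/C$ for large $I$, with the exponent $\alpha$ of (A), the same holds for all sufficiently large $\mu$.

\head{Proof}
Constants in this proof do not depend on $\mu$ or on the solution. We first give a criterion for convergence. Suppose that $g_0$, and $g(t)$ for all large $t$, lie in $[m,M]$, where $m\ge0$ and $M\ge1$. Let $0\le\chi\le\rho$ be a weight as in Sec.~3 with $\chi=\rho$ on $[s(m),\infty)$.

After a shift of time, $g$ takes all its values in $[m,M]$. We extend it by $g_0$ to $t<0$. A neuron with $J<s(m)$ has $\dot V<0$ at $V=m$, so it fires at most once. Hence $\E N_{\rho-\chi}\to0$. Comparing $P_J$ with $\Ca(i)$ by Lemma 3.4 (i), and then using Lemmas 3.3 and 3.1, we get
\[
g=\mu\,e_a*\A_\chi[g]+o(1)\qquad(t\to\infty).
\]
The first term is Lipschitz in $t$. So for $t_j\to\infty$, a subsequence of $g(\cdot+t_j)$ converges locally uniformly to a function $\bar g:\R\to[m,M]$. By Proposition 3.2 (i), $\bar g'=-a\bar g+\mu\A_\chi[\bar g]$.

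Put $\delta=\sup|\bar g-g_0|$ and $\Pi=C\mu\|\chi\|_M$, with $C$ from Proposition 3.2 (i). Then $|\bar g'|\le(a+\Pi)\delta$. If the input $\bar g$ is replaced by the constant $\bar g(t)$, then $\mu\A_\chi$ at time $t$ changes by at most $\Pi M^{-1}\sup|\bar g'|$. For a constant input $y\ge0$, the value $\A_\chi[y]=\frac1{2\pi}\int\sqrt{(J-s(y))_+}\,\chi\,dJ$ is nonincreasing in $y$, and $\mu\A_\chi[g_0]=ag_0$. Therefore
\[
\frac d{dt}|\bar g-g_0|\le-a|\bar g-g_0|+\Pi(a+\Pi)\,\delta/M\qquad\text{a.e. on }\R .
\]
It follows that $\delta=0$, and hence $g(t)\to g_0$, provided that
\begin{equation}
\Pi(a+\Pi)<aM.\tag{6.5}
\end{equation}
Lemma 3.4 (ii) then gives the weak convergence.

For small $\mu$, Lemma 2.1 (iii) lets us take $m=0$, $M=1$ and $\chi=\rho$, and (6.5) holds.

For large $\mu$, put $\ell=\mu^{1/(2\alpha-2)}$ and let $t\ge1$. Since $e^{at}g$ is nondecreasing, $g\le M_1:=1+e^ag(t)$ on $[t-1,t]$. If $J\ge CM_1^2$, then $\dot V\ge(V^2+J)/4$ on this interval, and the neuron fires at least $\sqrt J/8\pi$ times in it. The lower bound on $G$ gives
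\[
g(t)\ge\mu e^{-a}\bigl(N(t)-N(t-1)\bigr)\ge\mu\,(1+g(t))^{3-2\alpha}/C .
\]
Thus $g(t)\ge m:=\ell/C$. Neurons with $J<s(m)$ then fire finitely often, so Lemma 2.1 (i) gives
\[
\limsup_{t\to\infty}g(t)\le C\mu\int_{s(m)}^\infty\sqrt J\,\rho\,dJ<M:=C\ell .
\]
Both bounds apply to the steady state as well. Take $\chi=\rho\,(1-\zeta(J/s(m)))$. On its support $\Lambda^2\le CJ$, so $\|\chi\|_M\le C\ell^{2-2\alpha}=C/\mu$. Hence $\Pi$ stays bounded while $M\to\infty$, and (6.5) holds for large $\mu$.\eop

We can now state the main result. The notions of stability are those of Sec.~2.

\head{Theorem 6.4}
Let $G$ satisfy (A).\\[1mm]
(i) For all sufficiently small $\mu>0$, the steady state is asymptotically stable and globally attracting.\\[1mm]
(ii) Suppose that the limit $k$ in (4.5) exists, and let $k_*$ be given by (4.4). For all sufficiently large $\mu$, the steady state is asymptotically stable if $k<k_*$ and unstable if $k>k_*$.\\[1mm]
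(iii) Suppose that $G(I)\ge I^{-\alpha}/C$ for large $I$, with the exponent $\alpha$ of (A). For all sufficiently large $\mu$, the steady state is asymptotically stable and globally attracting.\\[1mm]
(iv) Suppose that $G$ is log-concave and even about its mean, and that $1/\tau\le-c_2g_L$. Then there is $\mu_c\in(0,\infty)$ such that the steady state is asymptotically stable for every $0<\mu<\mu_c$ and unstable for every $\mu>\mu_c$. At $\mu_c$ a single pair $\pm i\omega_c$ of simple zeros of $D$ crosses the imaginary axis transversally. Periodic solutions of the form (6.4) exist for all small $\varepsilon>0$, with $(\omega_\varepsilon,\mu_\varepsilon)\to(\omega_c,\mu_c)$.

\medskip
Thus a dense network returns to the de-synchronous state if the currents have a heavy tail, while for a light tail this state stays unstable however dense the network becomes.

\head{Proof}
Small $\mu$ is spectrally stable, so (i) follows from Propositions 6.1 and 6.3. Part (ii) follows from Propositions 4.2 and 6.1. In (iii) we have $|G'/G|\le C/I$, so $k=0$, and (ii) and Proposition 6.3 apply. Part (iv) follows from Propositions 5.2, 6.1 and 6.2.\eop

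\head{Remark}
A Gaussian density is even, unimodal and entire, so it satisfies the hypotheses of \cite[Theorem 6.3 (iii)]{KAC}. That statement excludes eigenvalues in the right half plane for large $\mu$. Proposition 4.2 shows instead that there is a pair whose real part tends to $+\infty$. The proof in \cite{KAC} neglects $\int\lambda(\lambda-i\omega)^{-1}\widetilde G\,d\omega$ in comparison with $\int\widetilde G\,d\omega$, where $\widetilde G(\omega)$ is proportional to $\rho(s_0+\omega^2)$. For a Gaussian, the normalized $\widetilde G$ concentrates at $\omega=0$, and the ratio of the two integrals tends to one.

\head{Remark}
The picture of two Hopf bifurcations in \cite{KAC} is valid for the nonlinear equation when $G$ is proportional to $(1+(I-\eta)^2/\Delta^2)^{-\alpha/2}$ with $\alpha>3/2$, provided that $J_\eta:=2c_1g_L\eta-g_L^2>\max(0,a^2-b^2)$ and $\Delta$ is small. Here $h'$ has the sign of a concave quadratic that is positive at $J=-b^2$, so $h$ is strictly unimodal. Choose $g_0>0$ with $c>a$ and $x:=J_\eta-s_0>0$. As in \cite{KAC}, when $\Delta\to0$ at this fixed $g_0$,
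\[
(\lambda^2+x)D(\lambda)\to\lambda^3+a\lambda^2+(x+ag_0)\lambda+a(x+cg_0)
\]
locally uniformly in $\re\lambda>0$. Since $c>a$, the cubic has roots there by the Routh--Hurwitz criterion. So some $\mu$ is spectrally unstable, while small and large $\mu$ are spectrally stable. Proposition 6.2 applies on both sides of the unstable value.

\section{Discussion}

The exponent $1/3$ has a simple origin. Under strong inhibition only the neurons in the far tail of $G$ fire. For a tail $\exp(-kI^\beta)$ their frequencies are spread over a range of order $g_0^{1-\beta}$, and this spread damps collective motion. The synaptic feedback destabilizes at a rate of order $g_0^{2/3}$. The two rates balance at $\beta=1/3$. For the parameters in Table 1 of \cite{KAC}, the critical constant is $k_*\approx2.57$.

Work on related quadratic integrate-and-fire networks has mostly used finite dimensional reductions, based on the invariance of Cauchy laws \cite{OA,MPR}. For current-based synapses, Devalle, Roxin and Montbri\'o \cite{DRM} found that oscillations are impossible once a Lorentzian distribution is too wide. Pyragas and Pyragas \cite{PP} observed numerically that the oscillatory region grows as a $q$-Gaussian distribution approaches the Gaussian, and they attributed this to the lighter tail. Theirs is the closest precedent that we know for Theorem 6.4 (ii). Other rational densities and approximations by them are studied in \cite{PM,Gast}. Every positive rational density has $k=0$, so no fixed density of this kind reproduces the Gaussian behavior of the present model as $\mu\to\infty$.

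Lemma 3.4 is a form of the attraction to the Ott--Antonsen manifold, which was obtained under analyticity assumptions in \cite{OA2,PD,DF}. The use of a Volterra equation to prove nonlinear stability in the presence of continuous spectrum is familiar from the Kuramoto model \cite{DF}. The pulse coupling and the resting neurons of the present model are handled here by the arc norm and by the second norm in Proposition 6.1.

Several questions remain open. We have not treated the case $k=k_*$, or counted the changes of stability for heavy tails. We have not determined the direction of the Hopf bifurcations or the stability of the periodic solutions. In Theorem 6.4 (iv) the steady state is unstable for every $\mu>\mu_c$, but periodic solutions are constructed only near $\mu_c$.

\end{document}
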